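\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[normalem]{ulem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lsd}{\mathcal{L}_{\rm sd}}
\newcommand{\Lgen}{\mathcal{L}_{\rm gen}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\proofstep}[1]{\par\medskip\noindent\uline{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
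\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Trade-off between Score Difference Estimation\\ and Guided Sampling in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
A pre-trained diffusion model is commonly adapted to a new distribution by estimating the difference between the target and source scores and adding it to the drift. We prove that estimating this difference well can force the sampler to be suboptimal. Let the source be an arbitrary compactly supported distribution of intrinsic dimension $k\ge3$, let the density ratio be $s$-smooth and bounded away from zero, and take $n$ target and $m\ge n$ source samples. The minimax time-integrated error for the score difference is $n^{-2s/(2s+k)}+m^{-2/k}$, and no smoothness of the ratio improves the second term. The minimax Kullback--Leibler error of a guided sampler is only $n^{-2s/(2s+k)}$. When these rates differ, no estimator attains both. More precisely, among estimators with score difference error at most $\eta$, the best sampling error is $n^{-2s/(2s+k)}+\eta^{1-k/2}/m$, up to a logarithmic factor that is absent at both ends of the curve and for regular sources. The curve is attained by a new family of guidance fields. Each of them samples the target exactly, and they are less sensitive to the fine structure of the source than the score difference is. We prove the same trade-off for reward fine-tuning, and a similar separation for the size of the guidance model. No early stopping is used.
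\end{abstract}

\section{Introduction}
Suppose that a diffusion model has been trained on a source distribution $p$ and that samples are wanted from a related target $q$. Classifier guidance \cite{dhariwal}, discriminator guidance \cite{kim} and guided transfer learning \cite{ouyang} leave the model frozen and add a learned field $u$ to its drift:
\begin{equation}\label{eq:sampler}
 dX_t=\big(\nabla\log p_t+u_t\big)(X_t)\,(-dt)+d\bar B_t,\qquad t\downarrow0 .
\end{equation}
Here $p_t$ is the source with noise of variance $t$. These methods aim at the score difference $u^\star_t=\nabla\log(q_t/p_t)$, for which \eqref{eq:sampler} outputs $q$.

The hope behind them, put forward by Xie, Blanchet and Xu \cite{xie}, is that a simple ratio $dq/dp$ makes $u^\star$ easy to learn even when $p$ and $q$ are complicated. Two questions follow. Does the cost of learning $u^\star$ depend only on the ratio? And is $u^\star$ the right field to learn?

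The answer to both is no. Write $\eps^2$ for the minimax rate of learning an $s$-smooth ratio on a $k$-dimensional support, and $m$ for the number of source samples. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) determines the best sampling error that is compatible with a given accuracy $\eta$ for the score difference:
\begin{equation}\label{eq:headline}
 \text{best KL error of the sampler}\;\approx\;\eps^2+\frac{1}{m\,\eta^{k/2-1}},
 \qquad \eta\gtrsim\eps^2+m^{-2/k}.
\end{equation}
Smaller $\eta$ is not attainable. The right side \emph{decreases} in $\eta$, so requiring a more accurate score difference makes the best possible sampler worse. Table~\ref{tab:rates} gives the two ends of the curve. For example, let $m=n$, $k=20$ and $s=10$. Every rate-optimal score difference estimator has worst-case sampling error of order $n^{-1/10}$, while a different field achieves $n^{-1/2}$.

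\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Data & Score difference & Generated distribution (KL)\\
\midrule
$n$ target and $m\ge n$ source samples & $n^{-\frac{2s}{2s+k}}+m^{-\frac2k}$ & $n^{-\frac{2s}{2s+k}}$\\[3pt]
$m$ source samples with rewards, $2s<k$ & $m^{-\frac2k}$ & $m^{-\frac{2s}k}$\\
\bottomrule
\end{tabular}
\caption{Minimax rates for $s\ge1$ and $k\ge3$, sharp up to constants.}\label{tab:rates}
\end{table}

The reason is that noise reintroduces the source into the ratio. For small $t$,
\[
 u_t^\star(y)\approx t^{-1}\Cov_p(X_0\mid X_t=y)\,\nabla\log\frac{dq}{dp}(y),
\]
and the matrix in front records the shape of $p$ at scale $\sqrt t$. A field close to $u^\star$ keeps pushing at noise levels where the data do not resolve that shape, and the push has an unpredictable effect on the output. We construct fields that impose each frequency of the ratio at the noise level matching its wavelength. They still sample $q$ exactly, but their size at low noise is only $t^{(s-1)/2}$. With these fields the original hope is realized: guidance costs no more than the ratio, whatever the source.

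\paragraph{Closely related literature.}
The first relevant line of work estimates $u^\star$. Xie et al.\ \cite{xie} analyze a Sobolev-penalized classifier. They prove the rate $\tilde{\mathcal O}(n^{-(s-1)/(d+2s-2)})$ and a lower bound $n^{-2(s-1)/(d+2s)}$ without noise, and extend the upper bound to times above a fixed $t_0>0$. Related guarantees are known for gradient-penalized regression \cite{chang}, weak residual penalties \cite{suchkov} and smooth classifiers \cite{sahu}. Yang and Madrid Padilla \cite{yang} allow a vanishing cutoff and separate the two sample sizes, assuming a smooth pooled density and a compositional form for the score difference itself. The sampling guarantees in this literature are derived from the error in $u^\star$. Our lower bound applies to every estimator built from the data, and shows that the loss lies in the choice of estimand and cannot be removed by a sharper analysis.

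A second line compares learning a score with learning a distribution. For a single smooth density, optimal score estimation yields optimal sampling \cite{oko,dou}. The score at a single small or zero noise level can be harder to learn than the law \cite{gupta,baliga}, although in \cite{baliga} the time-integrated score has essentially the same cost as the law. Our separation concerns the time-integrated error, and it says in addition that one estimator cannot solve both problems optimally. A trade-off of this general type, between global and pointwise risks in function estimation, appears in \cite{cai}.

The construction builds on the tilted transport of Bruna and Han \cite{bruna}. They move a quadratic tilt to a positive noise level, below which the unguided sampler is exact. A ratio of finite smoothness cannot in general be moved in this way, because the backward heat equation has no solution. We use approximate deconvolution, as in the theory of Gaussian mixtures \cite{kruijer}, and absorb its error exactly into a Feynman--Kac weight. Such weights were used in \cite{porteous} to describe the bias of heuristic guidance. Restricting guidance to an interval of noise levels is known to help in practice \cite{kynk}.

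\section{Problem setup and proposed method}\label{sec:setup}
Fix $s\ge1$, $M>1$, integers $3\le k\le d$, and $A_0\ge(2\sqrt k)^k$. The norm $\|r\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-H\"older constants of the top ones. Let
\[
 \cH_M:=\{r:\R^d\to\R\ :\ \|r\|_{C^s}\le M,\ r\ge1/M\},\qquad \cH:=\cH_{M^2}.
\]
We write $p(g)=\int g\,dp$.

\begin{assumption}[Source and ratio]\label{assm}\leavevmode
\begin{enumerate}
\item The support of $p$ lies in $[0,1]^d$ and, for each $\delta\in(0,1]$, can be covered by $A_0\delta^{-k}$ sets of diameter at most $\delta$.
\item $q=rp/p(r)$ for some $r\in\cH_M$.
\end{enumerate}
\end{assumption}

Let $\cC$ be the class of such pairs $(p,r)$. The support is unknown and $p$ need not have a density. For $k=d$, every distribution on the cube is allowed. Constants depend only on $(s,M,k,d,A_0)$, and sample sizes are assumed to exceed such a constant.

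\paragraph{Data.} We treat two designs together.
\begin{itemize}
\item \emph{Transfer.} We observe $m$ independent samples from $p$ and, independently, $n\le m$ from $q$. Set $\eps^2:=n^{-2s/(2s+k)}$.
\item \emph{Reward.} We observe $m$ independent samples from $p$ with their values of $r$. Here we assume $2s<k$ and set $\eps^2:=m^{-2s/k}$.
\end{itemize}
Samples generated by the pre-trained model count towards $m$.

\paragraph{Guided sampler.}
Let $\PP^p$ be the law of $X_t=X_0+B_t$, $t\ge0$, with $X_0\sim p$. Let $\phi_t$ be the $N(0,tI)$ density, $p_t=\phi_t*p$, and let
\[
 \mu_{t,y}(dx):=\phi_t(y-x)\,p(dx)/p_t(y)
\]
be the posterior. Run backwards from $t=\infty$, the process solves \eqref{eq:sampler} with $u=0$. For a field $u$ put
\[
 \cE(u):=\exp\Big(\int_0^\infty u_t(X_t)\cdot d\bar B_t-\frac12\int_0^\infty|u_t(X_t)|^2dt\Big).
\]
If $\cE(u)$ has mean one, then $\PP^{p,u}:=\cE(u)\PP^p$ is the law of \eqref{eq:sampler}. Its output law, that of $X_0$, is denoted by $\pi^{p,u}$. An \emph{estimator} is a measurable, possibly randomized, map from the data to fields with $\int_0^\infty\|u_t\|_\infty^2dt<\infty$. We call such fields \emph{admissible}. No uniform bound on this integral is imposed.

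\paragraph{Learning objectives.}
With $\|u\|_p^2:=\int_0^\infty\!\int|u_t|^2p_t\,dy\,dt$, the two losses are
\[
 \Lsd(u):=\|u-u^\star\|_q^2,\qquad \Lgen(u):=\KL(q\,\|\,\pi^{p,u}).
\]
By Girsanov's theorem and data processing,
\begin{equation}\label{eq:dp}
 \Lgen(u)\le\KL(\PP^q\|\PP^{p,u})=\tfrac12\Lsd(u).
\end{equation}
Both losses are relative entropies, so they are unchanged by the rescaling of space and time that gives a variance-preserving model. The object of study is the frontier
\[
 \mathfrak F(\eta):=\inf\Big\{\sup_{\cC}\E\Lgen(\widehat u)\ :\ \sup_{\cC}\E\Lsd(\widehat u)\le\eta\Big\},\qquad\inf\emptyset=\infty .
\]

\paragraph{Deconvolved guidance.}
Fix an even $\chi\in C_c^\infty(\R^d)$ equal to one near the origin. For $r\in\cH$, let $r_0=r$ and let $r_t$ be the result of applying to $r$ the Fourier multiplier $\chi(\sqrt t\,\xi)e^{t|\xi|^2/2}$. This inverts the heat flow on frequencies below a multiple of $t^{-1/2}$. There is a constant $\tau_0\in(0,1]$ such that $r_t\ge1/(2M^2)$ for $t\le\tau_0$ (Lemma~\ref{lem:kernel}). For a parameter $\tau\in[0,\tau_0]$ define
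\[
 V_t:=-\frac{(\partial_t+\frac12\Delta)r_t}{r_t},\qquad
 W_t:=\begin{cases}\exp\big(\int_0^tV_v(X_v)\,dv\big),&t<\tau,\\[2pt]
 r_\tau(X_\tau)\exp\big(\int_0^\tau V_v(X_v)\,dv\big),&t\ge\tau.\end{cases}
\]
Let $K_t(x,y)$ be the expectation of $W_t$ along a Brownian bridge from $X_0=x$ to $X_t=y$. It depends on $r$ and $\tau$, but not on $p$. The \emph{deconvolved guidance} is
\begin{equation}\label{eq:field}
 u^\tau[p,r]_t(y):=\nabla_y\log\frac{\int K_t(x,y)\,\phi_t(y-x)\,p(dx)}{\int\phi_t(y-x)\,p(dx)} .
\end{equation}
For $\tau=0$ we have $K_t(x,y)=r(x)$, so $u^0[p,r]$ is the score difference.

\paragraph{Proposed learning method.}
Split the source sample in half. From the first half, and the target sample or rewards, compute the ratio estimate $\widehat r\in\cH$ of Lemma~\ref{lem:ratio}. Let $\widehat p$ be the empirical measure of the second half. Put
\[
 \omega_t:=\begin{cases}t^{(s-1)/2},&t<\tau,\\1,&t\ge\tau,\end{cases}\qquad
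 R_t^2:=8\log(e+mt^{k/2}),\qquad
 \beta_t:=\begin{cases}C_0\omega_tR_t^2,&t\le1,\\C_0/t,&t>1,\end{cases}
\]
where $C_0$ is a large constant. The estimator $\widehat u^\tau_t(y)$ is the projection of $u^\tau[\widehat p,\widehat r]_t(y)$ onto the centered ball of radius $\beta_t$. It is admissible.

\section{Upper bound analysis}\label{sec:upper}
The results of this section are proved in Appendix~\ref{app:upper}.

\begin{theorem}[Rates for deconvolved guidance]\label{thm:upper}
Under Assumption~\ref{assm}, in either design and for every $\tau\in[m^{-2/k},\tau_0]$,
\[
 \E\Lsd(\widehat u^\tau)\lesssim\eps^2+\tau,\qquad
 \E\Lgen(\widehat u^\tau)\lesssim\eps^2+\frac{\log^2(e+m\tau^{k/2})}{m\,\tau^{k/2-1}} .
\]
In particular, $\tau=m^{-2/k}$ gives $\E\Lsd\lesssim\eps^2+m^{-2/k}$, and $\tau=\tau_0$ gives $\E\Lgen\lesssim\eps^2$.
\end{theorem}

\begin{remark}\label{rem:robust}
(a). If the pre-trained drift is $\nabla\log p_t+e_t$ with $e$ admissible, the bound on $\Lgen$ increases by $C\|e\|_p^2$. Starting the sampler from $N(0,TI)$ at a finite time $T\ge1$ adds $C/T$.

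\smallskip\noindent
(b). Simply switching the score difference off below time $\tau$ does not have the same effect. Let $p$ be uniform on two points at distance $2\sqrt\tau$, with $r=1\pm c\sqrt\tau$ there. Exact guidance down to time $\tau$, followed by the unguided sampler, outputs a draw from $q$ whose two values are exchanged with a fixed positive probability. The KL error is of order $\tau$, even for affine $r$.
\end{remark}

\paragraph{Proof outline.}
We show that every field in the family is exact, then bound its sensitivity to the source, and finally account for the estimated ratio.

\begin{lemma}[Exactness]\label{lem:exact}
Let $p$ be any distribution on $[0,1]^d$, $r\in\cH$, $q=rp/p(r)$ and $\tau\in[0,\tau_0]$. Then $u^\tau=u^\tau[p,r]$ satisfies
\[
 \cE(u^\tau)=W_\tau/p(r)\asymp1,\qquad \pi^{p,u^\tau}=q,\qquad \|u^\tau-u^0\|_q^2\lesssim\tau .
\]
For $\tau=0$ it suffices that $r$ be measurable and bounded above and away from zero.
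\end{lemma}

The point is that $W_\tau$ is an unbiased estimate of $r(X_0)$ from the noisy path: $\E[W_\tau\mid X_0]=r(X_0)$. This property involves only the forward noise, so it holds for all sources at once. Equivalently, $u^\tau$ reverses a process in which the target is noised with the extra drift $\nabla\log r_t$ until time $\tau$.

\begin{lemma}[Sensitivity to the source]\label{lem:sens}
Let $\Lambda(v):=\log^2(e+v)/(1+v)$. Conditionally on $\widehat r$,
\[
 \E\int\big|\widehat u^\tau_t-u^\tau[p,\widehat r]_t\big|^2p_t\,dy\lesssim
 \begin{cases}\omega_t^2\,\Lambda(mt^{k/2}),&t\le1,\\ 1/(mt^2),&t>1.\end{cases}
\]
\end{lemma}

For the score difference $\omega_t=1$, and the times $t\le m^{-2/k}$ contribute $m^{-2/k}$. Deconvolution inserts the factor $t^{s-1}$, which reduces this to $m^{-2s/k}$. The last ingredient uses standard tools.

\begin{lemma}[Ratio estimation]\label{lem:ratio}
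In either design there is an estimator $\widehat r\in\cH$, not using the second half of the source sample, such that $\widehat q:=\widehat rp/p(\widehat r)$ satisfies $\E\,\KL(q\|\widehat q)\lesssim\eps^2$.
\end{lemma}

\section{Minimax lower bound}\label{sec:lower}
The next theorem, proved in Appendix~\ref{app:lower}, shows that every estimator faces the trade-off in Theorem~\ref{thm:upper}.

\begin{theorem}[Accuracy for the score difference forces sampling error]\label{thm:lower}
In either design, let $\widehat u$ be any estimator with $\sup_\cC\E\Lsd(\widehat u)\le\eta$, where $\eta\in(0,\infty]$. Then
\[
 \eta\gtrsim\eps^2+m^{-2/k}\qquad\text{and}\qquad
 \sup_\cC\E\Lgen(\widehat u)\gtrsim\eps^2+\frac1{m\,\eta^{k/2-1}} .
\]
\end{theorem}

For $\eta$ below a constant, the second term in each bound is proved with a single known ratio, affine on the support, and with sources whose densities on a $k$-dimensional cube lie between $1/2$ and $3/2$. Taking $\tau=\min(c\eta,\tau_0)$ in Theorem~\ref{thm:upper} gives the precise form of \eqref{eq:headline}.

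\begin{corollary}[The frontier]\label{cor:frontier}
Let $\eta_*=\eps^2+m^{-2/k}$. Then $\mathfrak F(\eta)=\infty$ for $\eta\le c\eta_*$, and for $\eta\ge C\eta_*$,
\[
 \eps^2+\frac1{m\eta^{k/2-1}}\ \lesssim\ \mathfrak F(\eta)\ \lesssim\ \eps^2+\frac{\log^2(e+m\eta^{k/2})}{m\eta^{k/2-1}} .
\]
The minimax rates are $\eta_*$ for $\Lsd$ and $\eps^2$ for $\Lgen$. If $\eps^2=o(m^{-2/k})$, every estimator that is rate-optimal for $\Lsd$ has worst-case sampling error of order $m^{-2/k}$, so no estimator is rate-optimal for both.
\end{corollary}

In the reward design the last condition holds for every $s>1$. In the transfer design it reads $m=o(n^{sk/(2s+k)})$, which for $m=n$ means $s>k/(k-2)$.

\paragraph{Technical novelties.}
Inequality \eqref{eq:dp} cannot be reversed, by Lemma~\ref{lem:exact}. So a lower bound for estimating a field says nothing by itself about the generated law. We instead run \emph{one} field $u$ on two sources $p$ and $p'=\ell p$ and use the exact identity
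\begin{equation}\label{eq:identity}
 \frac{d\PP^{p',u}}{d\PP^{p,u}}=\ell(X_0)\exp\Big(-\int_0^\infty u_t\cdot\nabla\log\frac{p'_t}{p_t}(X_t)\,dt\Big).
\end{equation}
When the ratio is the same, the two targets differ only by the factor $\ell$, so the exponential must average out given $X_0$. Let $\ell$ oscillate with amplitude $a$ at a scale $\delta$ somewhat larger than $\sqrt\eta$. The exponent is determined by the times $t\lesssim\delta^2$, and the constraint on $\Lsd$ forces $u_t\approx\nabla\log r$ over most of these times. This leaves a discrepancy of order $a\delta$. The data do not identify $\ell$ when $a^2\asymp1/(m\delta^k)$, which gives the bound $(a\delta)^2\asymp\delta^{2-k}/m$. Since $a\delta$ may be far smaller than $\sqrt\eta$, every remainder in the proof must carry a factor $a$.

\paragraph{Discussion on the scope.}
The bounds concern a single run of \eqref{eq:sampler} with a field learned from the data. They do not cover guidance that queries the pre-trained network, or rejection over repeated runs. Queries during training are addressed by Theorem~\ref{thm:size}. The results are statistical: we do not analyze time discretization, our ratio estimator is not computationally efficient, and the constants depend on $d$. A logarithmic gap remains in the interior of the frontier for general sources. It disappears for the sources considered next.

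\section{Generalization: smooth sources and the size of the guidance model}\label{sec:general}
One might expect the trade-off to vanish when the source is smooth, or when training has full access to the pre-trained model. We examine both cases. Proofs are in Appendix~\ref{app:general}.

\paragraph{Smooth sources.}
Let $k=d$ and $\alpha\ge0$. Let $\cC_\alpha\subset\cC$ consist of the pairs for which $p$ has a density on $[0,1]^d$ with $1/M\le p\le M$ and, if $\alpha>0$, $\|p\|_{C^\alpha([0,1]^d)}\le M$. Define $\mathfrak F_\alpha$ with $\cC_\alpha$ in place of $\cC$. Constants may now depend on $\alpha$.

\begin{theorem}[Frontier for smooth sources]\label{thm:smooth}
Let $h=m^{-1/(2\alpha+d)}$ and $\eta_\alpha=\eps^2+m^{-2(\alpha+1)/(2\alpha+d)}$. In either design, $\mathfrak F_\alpha(\eta)=\infty$ for $\eta\le c\eta_\alpha$, and
\[
 \mathfrak F_\alpha(\eta)\asymp\eps^2+\frac1{m\,(\eta\vee h^2)^{d/2-1}}\qquad\text{for }\eta\ge C\eta_\alpha .
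\]
\end{theorem}

Learning the source itself costs $m^{-2\alpha/(2\alpha+d)}$. The source term for the score difference improves on this by the factor $h^2$, that is, by exactly one derivative, however smooth the ratio is. Moreover, the full source term is paid in sampling by every estimator with $\eta\le h^2$, including those far from optimal.

\paragraph{Size of the guidance model.}
Let $B_{\rm sd}(\eta)$ be the least $B$ for which some fixed list of $2^B$ admissible fields contains, for every pair in $\cC$, a field with $\Lsd\le\eta$. Define $B_{\rm gen}(\eta)$ in the same way with $\Lgen$. These are the numbers of bits needed by a stand-alone guidance model, whatever its architecture and however it is trained.

\begin{theorem}[Model size]\label{thm:size}
Let $1<s<k/2$. For all small $\eta$,
\[
 \eta^{-\frac k2}\lesssim B_{\rm sd}(\eta)\lesssim\eta^{-\frac k2}\log\frac1\eta,\qquad
 \eta^{-\frac k{2s}}\lesssim B_{\rm gen}(\eta)\lesssim\eta^{-\frac k{2s}}\log\frac1\eta .
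\]
\end{theorem}

Up to logarithms, representing the score difference takes the $s$-th power of the size that suffices for sampling at the same accuracy.

\newpage
\appendix
\paragraph{Appendix roadmap.}
Appendix~\ref{app:upper} bounds the kernel $K_t$, proves the three lemmas of Section~\ref{sec:upper}, and deduces Theorem~\ref{thm:upper}. Appendix~\ref{app:lower} constructs the hard sources, shows that an accurate field cannot serve two of them, and applies Fano's inequality. Appendix~\ref{app:general} proves the results of Section~\ref{sec:general}.

\section{Proof of the upper bound (Section~\ref{sec:upper})}\label{app:upper}

\paragraph{Notation.}
The infinite horizon is handled by time inversion, as in \cite{elalaoui}. The process $Y_v=vX_{1/v}$ starts at zero and satisfies $dY_v=\E[X_0\mid Y_v]\,dv+d\widetilde B_v$ for a Brownian motion $\widetilde B$ in its own filtration. By definition, $\int u_t\cdot d\bar B_t=\int v^{-1}u_{1/v}\cdot d\widetilde B_v$, which has quadratic variation $\int|u_t|^2dt$. On bounded intervals the law of $Y$ is equivalent to Wiener measure, so the tail $\sigma$-field of $X$ is trivial. We use Girsanov's entropy formula \cite{leonard}: if $\cE(u)$ and $\cE(u')$ are positive with mean one, then
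\begin{equation}\label{eq:girsanov}
 \KL(\PP^{p,u}\|\PP^{p,u'})=\frac12\,\E_{\PP^{p,u}}\int_0^\infty|u_t-u'_t|^2(X_t)\,dt .
\end{equation}
Differentiation under the integral gives $\nabla_y\mu_{t,y}(F)=t^{-1}\Cov_{\mu_{t,y}}(F,x)$. Hence, with $\mu=\mu_{t,y}$ and $K=K_t(\cdot,y)$,
\begin{equation}\label{eq:cov}
 u^\tau[p,r]_t(y)=\frac{\mu(\nabla_yK)+t^{-1}\Cov_\mu(K,x)}{\mu(K)} .
\end{equation}

\begin{lemma}[Kernel bounds]\label{lem:kernel}
There is $\tau_0\in(0,1]$ such that, for $r\in\cH$, $0<t\le\tau_0$ and $j=0,1,2$,
\[
 \tfrac1{2M^2}\le r_t\lesssim1,\quad\|\nabla r_t\|_\infty\lesssim1,\quad\|\nabla^2r_t\|_\infty\lesssim t^{-1/2},\quad\|\nabla^jV_t\|_\infty\lesssim t^{(s-j)/2-1}.
\]
For all $\tau\in[0,\tau_0]$, $t>0$ and $x,x',y\in\R^d$, we have $W_t\asymp1$, $K_t\asymp1$, and
\begin{equation}\label{eq:K}
 |K_t(x,y)-K_t(x',y)|\lesssim\omega_t\big(\sqrt t+|x-x'|\big),\qquad
 |\nabla_yK_t(x,y)|\lesssim\omega_t\min(1,1/t).
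\end{equation}
\end{lemma}

\begin{proof}
The function $r_t$ is the convolution of $r$ with a fixed Schwartz function of integral one, dilated to scale $\sqrt t$. Since $r$ is Lipschitz, $\|r_t-r\|_\infty\lesssim\sqrt t$, and the first three bounds follow for small $\tau_0$.

The multiplier of $(\partial_t+\frac12\Delta)r_t$ is $t^{-1}\Upsilon(\sqrt t\,\xi)$, where $\Upsilon(\xi)=\frac12\,\xi\cdot\nabla\chi(\xi)\,e^{|\xi|^2/2}$. This function is smooth, compactly supported and zero near the origin. Its kernel and all derivatives of that kernel therefore annihilate polynomials. Subtracting a Taylor polynomial of $r$ gives $\|\nabla^j(\partial_t+\frac12\Delta)r_t\|_\infty\lesssim t^{(s-j)/2-1}$. The quotient rule gives the bounds on $V$. In particular $|\int_0^tV_v(X_v)dv|\lesssim t^{s/2}$ on every path, so $W_t\asymp1$.

Write the bridge as $X_v=(1-\frac vt)x+\frac vty+X^\circ_v$, where the law of $X^\circ$ does not depend on $(x,y)$. For $t<\tau$,
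\[
 |K_t-1|\lesssim t^{s/2}=\omega_t\sqrt t,\qquad|\nabla_yK_t|\lesssim\int_0^t\frac vt\,v^{(s-3)/2}dv\lesssim\omega_t .
\]
For $t\ge\tau$, $K_t$ differs by $O(\tau^{s/2})=O(\sqrt t)$ from the bridge expectation of $r_\tau(X_\tau)$, which is Lipschitz in $x$. Also $|\nabla_yK_t|\lesssim\tau/t+\tau^{(s+1)/2}/t\lesssim\min(1,1/t)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exact}}
\proofstep{Step 1: The weighted path measure has output $q$.}
Let $Z_t=r_t(X_t)\exp(\int_0^tV_v(X_v)dv)$ for $t\le\tau$. It is bounded and continuous, with $Z_0=r(X_0)$. By It\^o's formula and the definition of $V$, $dZ_t=Z_t\nabla\log r_t(X_t)\cdot dB_t$. Hence
\begin{equation}\label{eq:W}
 W_\tau=r(X_0)\exp\Big(\int_0^\tau\nabla\log r_t(X_t)\cdot dB_t-\frac12\int_0^\tau|\nabla\log r_t(X_t)|^2dt\Big)
\end{equation}
and $\E[W_\tau\mid X_0]=r(X_0)$. So $\QQ^\tau:=W_\tau\PP^p/p(r)$ is a probability measure under which $X_0\sim q$.

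\proofstep{Step 2: Identification of the drift.}
Let $H_t(y)=\mu_{t,y}(K_t(\cdot,y))$, so that $u^\tau_t=\nabla\log H_t$. By the Markov property,
\[
 \mathcal M_t:=\E[W_\tau\mid X_v,\ v\ge t]=
 \begin{cases}H_t(X_t),&t\ge\tau,\\ r_\tau(X_\tau)\,e^{\int_t^\tau V_v(X_v)dv}H_t(X_t),&t<\tau.\end{cases}
\]
This is a continuous martingale in reverse time, bounded above and away from zero. Its limits are $p(r)$ as $t\to\infty$ and $W_\tau$ as $t\to0$.

The function $F=H_tp_t$ is the density of $\E[W_t\mathbf 1\{X_t\in\cdot\}]$. It is a weak solution of $\partial_tF=\frac12\Delta F+VF$ on $(0,\tau)$ and of the heat equation on $(\tau,\infty)$. By parabolic regularity, $H$ is smooth on both intervals. Apply It\^o's formula to $\mathcal M$ in reverse time. The finite-variation part vanishes because $\mathcal M$ is a martingale, leaving $d\mathcal M_t=\mathcal M_t\,u_t^\tau(X_t)\cdot d\bar B_t$. Thus $\cE(u^\tau)=W_\tau/p(r)$ and $\PP^{p,u^\tau}=\QQ^\tau$. For $\tau=0$ this uses no smoothness of $r$, and $\QQ^0=\PP^q$.

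\proofstep{Step 3: Distance from the score difference.}
By \eqref{eq:girsanov} and \eqref{eq:W},
\[
 \|u^\tau-u^0\|_q^2=2\,\KL(\PP^q\|\QQ^\tau)=\E_{\PP^q}\int_0^\tau|\nabla\log r_t(X_t)|^2dt\lesssim\tau.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:sens}}\label{app:sens}
Fix $t\le1$ and $y$. Write $\mu=\mu_{t,y}$, $\omega=\omega_t$ and $R=R_t$, and let $\widehat\mu$ be the posterior under $\widehat p$. The kernel $K$ is built from $\widehat r$. Let $u=u^\tau[p,\widehat r]_t(y)$ and $\widehat u=\widehat u^\tau_t(y)$.

\proofstep{Step 1: Reduction to posterior means.}
Define the following functions of $x$:
\[
 z=\frac{x-y}{\sqrt t},\qquad F=\frac{K_t(x,y)-K_t(y,y)}{\omega\sqrt t},\qquad
 \Phi=\Big(K,\ \frac{\omega^{-1}\nabla_yK+Fz}{R^2},\ \frac FR,\ \frac zR\Big).
\]
By \eqref{eq:K}, $|F|\lesssim1+|z|$ and $|\Phi|\lesssim1+|z|^2/R^2$. By \eqref{eq:cov},
\[
 u=\omega R^2\,\frac{\mu(\Phi_2)-\mu(\Phi_3)\mu(\Phi_4)}{\mu(\Phi_1)},
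\]
and the estimator before projection is the same expression in $\widehat\mu$. Put $\Xi(y)=\mu(|z|^2)$. Then $|u|\lesssim\omega(1+\Xi)$.

Call $y$ \emph{good} if $\Xi(y)\le R^2$. For good $y$ we have $|\mu(\Phi)|\lesssim1$, and $|u|\le\beta_t$ if $C_0$ is large. The rational function above is Lipschitz on bounded sets where its denominator is bounded below. The projection is $1$-Lipschitz and fixes $u$, and $|\widehat u-u|\le2\beta_t$. Therefore
\begin{equation}\label{eq:good}
 |\widehat u-u|^2\lesssim\omega^2R^4\min\{1,|\widehat\mu(\Phi)-\mu(\Phi)|^2\}.
\end{equation}

\proofstep{Step 2: Self-normalized importance sampling.}
This step follows a standard argument; see \cite{agapiou}. Let $w(x)=\phi_t(y-x)/p_t(y)$. Then
\[
 \widehat\mu(\Phi)-\mu(\Phi)=\frac{\widehat p\big(w(\Phi-\mu(\Phi))\big)}{\widehat p(w)} .
\]
The numerator has mean zero and the denominator has mean one. Splitting on $\{\widehat p(w)\ge1/2\}$ and using Chebyshev's inequality on its complement gives, for good $y$,
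\begin{equation}\label{eq:snis}
 \E\min\{1,|\widehat\mu(\Phi)-\mu(\Phi)|^2\}\lesssim m^{-1}\,p\big(w^2(1+|z|^4)\big).
\end{equation}

\proofstep{Step 3: Averaging over $y$.}
We claim that
\begin{equation}\label{eq:cover}
 \int p\big(w^2(1+|z|^4)\big)\,p_t(y)\,dy\lesssim t^{-k/2}.
\end{equation}
A similar covering bound appears in \cite{stromme}. Partition the support into at most $A_0t^{-k/2}$ Borel cells of diameter at most $\sqrt t$. For a cell $E$ of positive mass, Jensen's inequality gives
\[
 \frac1{p_t(y)}\le\frac1{p(E)^2}\int_E\frac{p(dx')}{\phi_t(y-x')} .
\]
For $x,x'\in E$ we have $\phi_t(y-x)^2/\phi_t(y-x')=e^{|x-x'|^2/t}\phi_t(y-2x+x')$, whose integral against $(1+|z|^4)\,dy$ is bounded by a constant. So the points $x\in E$ contribute at most a constant to \eqref{eq:cover}, proving the claim.

By \eqref{eq:good}--\eqref{eq:cover}, the good $y$ contribute at most $C\omega^2R^4\min\{1,1/(mt^{k/2})\}$. For the other $y$, $|\widehat u-u|\lesssim\omega\Xi$. Under the joint law of $(X_0,X_t)$ the vector $z$ is standard Gaussian, so $\int e^{\Xi/4}p_t\le2^{d/2}$ by Jensen's inequality. Hence
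\[
 \int\Xi^2\mathbf 1\{\Xi>R^2\}\,p_t\,dy\lesssim e^{-R^2/8}=(e+mt^{k/2})^{-1}.
\]
This proves the lemma for $t\le1$.

For $t>1$, use $\Phi=(K,\ t\nabla_yK+Kx,\ K,\ x)$, which is bounded on the cube. The same rational function equals $tu$. Thus $|u|\le\beta_t$ for all $y$, and Step 2 gives $\E|\widehat u-u|^2\lesssim p(w^2)/(mt^2)$. Step 3 with cells of diameter one gives $\int p(w^2)p_t\lesssim1$. \qed

\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}
\proofstep{Step 1: A finite approximation of $\cH$.}
We use the coding of Kolmogorov and Tikhomirov \cite{kt}. Partition $[0,1]^d$ into dyadic cubes of side $2^{-j}$. For $g\in\cH$, let $\Pi_jg$ be, on each cube, the Taylor polynomial at its center, with each derivative $D^\nu g$, $|\nu|<s$, rounded to a multiple of $2^{-j(s-|\nu|)}$. Then $|\Pi_jg-g|\le\gamma_j:=C2^{-js}$, and we take $C\ge M^2$.

At most $C2^{jk}$ of these cubes meet the support $S$ of $p$. By Taylor's theorem, the rounded derivatives on a cube leave only a bounded number of possibilities for those on each child. Summing over levels, the number of distinct restrictions of $\Pi_jg$ to $S$ is at most $\exp(C2^{jk})$.

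\proofstep{Step 2: Transfer design.}
The normalized ratio $\rho=r/p(r)$ lies in $\cH$. Take $2^J\asymp n^{1/(2s+k)}$ and form $\lfloor n/2\rfloor$ independent source--target pairs $(X_i^p,X_i^q)$. Let $\widehat r$ minimize over $g\in\cH$ the least-squares criterion of \cite{kanamori},
\[
 \sum_i\Big[\tfrac12(\Pi_Jg)^2(X_i^p)-(\Pi_Jg)(X_i^q)\Big].
\]
This does not require knowing $S$. The excess loss of a summand over that of $\rho$ is bounded, has mean $\frac12\|\Pi_Jg-\rho\|_{L^2(p)}^2$, and has variance at most a constant times its mean. Bernstein's inequality and a union bound over the restrictions to $S$ give
\[
 \E\|\widehat r-\rho\|_{L^2(p)}^2\lesssim2^{-2Js}+2^{Jk}/n\lesssim\eps^2 .
\]

\proofstep{Step 3: Reward design.}
Let $\widehat r\in\cH$ be any measurable choice that agrees with $r$ on the first $\lfloor m/2\rfloor$ points. The set $E_j=\{x\in S:|\Pi_j\widehat r-r|>\gamma_j\}$ contains none of these points and belongs to a fixed family of at most $\exp(C2^{jk})$ sets. So $\Pr(p(E_j)>v)\le\exp(C2^{jk}-\lfloor m/2\rfloor v)$, and $\E\,p(|\widehat r-r|>2\gamma_j)\lesssim2^{jk}/m$. With $2^{Jk}\asymp m$ and $2s<k$,
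\[
 \E\|\widehat r-r\|_{L^2(p)}^2\lesssim\gamma_J^2+\sum_{j\le J}\gamma_j^2\,2^{jk}/m\lesssim\eps^2 .
\]
In both designs $\KL(q\|\widehat q)\le\chi^2(q\|\widehat q)$ is at most a constant times the squared $L^2(p)$ error, since all ratios are bounded above and below. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:combine}
Write $u=u^\tau[p,\widehat r]$, and let $v$ be any admissible field. The norms $\|\cdot\|_p$, $\|\cdot\|_q$ and $\|\cdot\|_{\widehat q}$ are equivalent.

\proofstep{Step 1: Two deterministic bounds.}
By \eqref{eq:girsanov}, $\|u^0[p,\widehat r]-u^\star\|_q^2=2\KL(\PP^q\|\PP^{\widehat q})=2\KL(q\|\widehat q)$. With Lemma~\ref{lem:exact} and the triangle inequality,
\begin{equation}\label{eq:det1}
 \Lsd(v)\lesssim\|v-u\|_p^2+\tau+\KL(q\|\widehat q).
\end{equation}
Let $\pi=\pi^{p,v}$. Since $\PP^{p,u}$ has output $\widehat q$ and bounded density with respect to $\PP^p$, data processing and \eqref{eq:girsanov} give $\KL(\widehat q\|\pi)\lesssim\|v-u\|_p^2$.

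The function $\psi(x)=x-1-\log x$ satisfies $\psi(xy)=\psi(x)+\psi(y)+(x-1)(y-1)$. For $y$ in a compact subset of $(0,\infty)$, the last term is at most $C(\psi(x)+\psi(y))$, as one sees by treating $x\le2$ and $x>2$ separately. Take $x=d\pi/d\widehat q$ and $y=d\widehat q/dq$, and integrate against $q$. This yields
\begin{equation}\label{eq:det2}
 \Lgen(v)\lesssim\KL(\widehat q\|\pi)+\KL(q\|\widehat q)\lesssim\|v-u\|_p^2+\KL(q\|\widehat q).
\end{equation}

\proofstep{Step 2: Integration over time.}
By Lemma~\ref{lem:sens} and the substitution $x=mt^{k/2}$,
\[
 \E\|\widehat u^\tau-u\|_p^2\lesssim m^{-2s/k}\int_0^mx^{2s/k-1}\Lambda(x)\,dx
 +m^{-2/k}\int_{m\tau^{k/2}}^\infty x^{2/k-1}\Lambda(x)\,dx+\frac1m .
\]
The first term is $O(m^{-2s/k})$ if $2s<k$ and $O(m^{-1}\log^3m)$ otherwise. In both designs it is $O(\eps^2)$, as is $1/m$. Since $k>2$ and $m\tau^{k/2}\ge1$, the second term is $O(\tau\Lambda(m\tau^{k/2}))$, which is also $O(\tau)$. The theorem follows from \eqref{eq:det1}, \eqref{eq:det2} and Lemma~\ref{lem:ratio}.

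For Remark~\ref{rem:robust}(a), apply \eqref{eq:det2} to $v=\widehat u^\tau+e$. Starting from $N(0,TI)$ amounts to using the total drift $-y/t$ for $t>T$. This is the field $v_t(y)=-\mu_{t,y}(x)/t$, and both it and $u_t$ are $O(1/t)$. \qed

\section{Proof of Theorem~\ref{thm:lower}: Minimax lower bound}\label{app:lower}

\paragraph{Notation.}
All sources here are supported on $[0,1]^k\times\{0\}^{d-k}$. Posteriors and ratios then depend only on the first $k$ coordinates, and we compute them in $\R^k$. An arbitrary field $u$ may use all $d$ coordinates.

Fix a nonzero $\Psi\in C_c^\infty((0,1)^k)$ with $|\Delta\Psi|\le1$. For small $\delta$, place $N\asymp\delta^{-k}$ disjoint cubes $x_j+(0,\delta)^k$ in $I=[\frac14,\frac34]^k$. For $\theta\in\{0,1\}^N$ let
\[
 G_\theta(x)=\sum_j\theta_j\Psi\Big(\frac{x-x_j}\delta\Big),\qquad g^\theta=-\delta^2\Delta G_\theta .
\]
Then $|g^\theta|\le1$, $|\nabla g^\theta|\lesssim1/\delta$, and $g^\theta$ is orthogonal to affine functions. By the Varshamov--Gilbert bound \cite{tsybakov}, there is $\Theta\subset\{0,1\}^N$ with $|\Theta|\ge2^{N/8}$ and pairwise Hamming distances at least $N/8$.

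Fix $b\in(0,1]$ so small that some $r\in\cH_M$ equals $1+b(x_1-\frac12)$ on the cube. Let $p^0$ be uniform on $[0,1]^k$. For $0<a\le\frac12$ put
\[
 \ell^\theta=1+ag^\theta,\qquad p^\theta=\ell^\theta p^0,\qquad q^\theta=rp^\theta=\ell^\theta q^0 .
\]
These are probability measures. In this appendix $u^\theta$ denotes the score difference of $(p^\theta,q^\theta)$, and $\Lsd^\theta$ the corresponding loss. Let $\mu=\mu_{t,y}$ be the posterior under $p^0$, and set
\[
 g_t(y)=\mu(g^\theta),\quad D_t=\nabla\log\frac{p_t^\theta}{p_t^0}=\frac{a\nabla g_t}{1+ag_t},\quad
 \sigma=\min(1,\sqrt t),\quad\kappa_t=\min\Big(\frac1\delta,\frac{\delta^2}{t\sigma}\Big).
\]
Direct integration gives
\begin{equation}\label{eq:kappa}
 \int_0^\infty\kappa_t^2\,dt\lesssim1,\qquad\int_0^\infty\kappa_t\frac{\sigma^2}t\,dt\lesssim\delta,\qquad\int_\delta^\infty\kappa_t\frac{\sigma^2}t\,dt\lesssim\delta^{3/2}.
\end{equation}

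\begin{lemma}[Uniform bounds]\label{lem:uniform}
For all $\theta$, $t$ and $y$,
\[
 |u_t^0|\lesssim\sigma^2/t,\qquad|\nabla g_t|\lesssim\kappa_t,\qquad|u_t^\theta-u_t^0|\lesssim a\min(1,\delta^2/t).
\]
\end{lemma}

\begin{proof}
The posterior is $N(y,tI)$ conditioned on the cube. Let $\varrho$ be its density and $\bar x$ its mean. The Brascamp--Lieb inequality \cite{bl} gives $\Var_\mu F\le t\,\mu(|\nabla F|^2)$. Applying it to linear and quadratic functions, and using the bounded support when $t>1$, we get $\mu(|x-\bar x|^4)\lesssim\sigma^4$. The first bound follows from $u^0_t=b\Cov_\mu(x_1,x)/(t\mu(r))$. Writing $g=g^\theta$, the same inequality gives $|\nabla g_t|=|\Cov_\mu(g,x)|/t\lesssim1/\delta$.

Let $\zeta=(x-y)/t$, so that $\nabla\varrho=-\zeta\varrho$. Put $\lambda=x_i(1-x_i)$ and $T=\mu(\lambda^4\zeta_i^4)$. Integration by parts has no boundary term and gives
\[
 T=\mu\big(4\lambda'\lambda^3\zeta_i^3+3\lambda^4\zeta_i^2/t\big)\le4T^{3/4}+3T^{1/2}/t .
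\]
Hence $T\lesssim\sigma^{-4}$, and so $\mu(\mathbf 1_I|\zeta|^4)\lesssim\sigma^{-4}$.

Let $F$ be a polynomial of degree at most two in $(x-\bar x)/\sigma$ with bounded coefficients. Since $G_\theta$ is supported in $I$,
\[
 \mu(gF)=-\delta^2\mu\Big(G_\theta\big[\Delta F-2\zeta\cdot\nabla F+F(|\zeta|^2-k/t)\big]\Big).
\]
Using Cauchy--Schwarz here, or $|g|\le1$ directly,
\begin{equation}\label{eq:poly}
 |\mu(gF)|\lesssim\min(1,\delta^2/\sigma^2)=:\nu .
\end{equation}
In particular $|\nabla g_t|\lesssim\sigma\nu/t$, which completes the second bound.

Finally, $q_t^\theta/q_t^0=1+ag_t+ae_t$ with $e_t=b\Cov_\mu(g,x_1)/\mu(r)$. Therefore
\[
 |u_t^\theta-u_t^0|=\big|\nabla\log(1+ag_t+ae_t)-\nabla\log(1+ag_t)\big|\lesssim a\big(|\nabla e_t|+|e_t||\nabla g_t|\big).
\]
We have $|e_t|\lesssim\sigma\nu$ and $|\nabla\mu(r)|\lesssim\sigma^2/t$. Also
\[
 \nabla_y\Cov_\mu(g,x_1)=t^{-1}\mu\Big(g\big[(x_1-\bar x_1)(x-\bar x)-\Cov_\mu(x_1,x)\big]\Big)
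\]
is $O(\sigma^2\nu/t)$ by \eqref{eq:poly}. So $|u_t^\theta-u_t^0|\lesssim a\sigma^2\nu/t\le a\min(1,\delta^2/t)$.
\end{proof}

\begin{lemma}[Effect of the score difference on a perturbed source]\label{lem:main}
Uniformly over $\theta$ and $x\in I$,
\[
 r(x)\,\E\Big[\int_0^\infty(u_t^0\cdot D_t)(x+B_t)\,dt\Big]=ab\,\delta^2\partial_1G_\theta(x)+O(a\delta^{5/4}+a^2\delta).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:uniform} and \eqref{eq:kappa}, replacing $D_t$ by $a\nabla g_t$ costs $O(a^2\delta)$, and dropping the times $t>\delta$ costs $O(a\delta^{3/2})$.

Let $t\le\delta$ and $y=x+B_t$. Outside an event of probability $O(\delta^{10})$ we have $|y-x|\le\delta^{1/4}\le\frac18$. That event is negligible, because $u_t^0\cdot\nabla g_t$ and $\nabla(\phi_t*g^\theta)$ are $O(1/\delta)$. For the remaining $y$, Gaussian tails show that $p_t^0(y)-1$ and its first two derivatives are $O(\delta^{10})$. Since $g_t=(\phi_t*g^\theta)/p_t^0$ and $q_t^0=rp_t^0+bt\,\partial_1p_t^0$ near $y$,
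\[
 \nabla g_t(y)=\nabla(\phi_t*g^\theta)(y)+O(\delta^9),\qquad r(x)u_t^0(y)=(b,0,\dots,0)+O(\delta^{1/4}).
\]
As $\int_0^\delta\kappa_t\,dt\lesssim\delta$, these replacements cost $O(a\delta^{5/4})$. What remains is
\[
 ab\int_0^\delta\phi_{2t}*\partial_1g^\theta(x)\,dt=ab\,\delta^2\big(\partial_1G_\theta-\partial_1\phi_{2\delta}*G_\theta\big)(x),
\]
where we used $\partial_t\phi_{2t}=\Delta\phi_{2t}$. The last convolution is $O(\delta^{-1/2})$.
\end{proof}

\begin{proposition}[An accurate field cannot serve two sources]\label{prop:sep}
There are constants $c_0,c_1,c_2>0$ with the following property. Let $a,\delta\le c_0$, let $\theta\ne\theta'$ belong to $\Theta$, and let $u$ be admissible with $\Lsd^\theta(u)\le c_1\delta^2$. Then
\[
 \TV(\pi^{p^\theta,u},q^\theta)+\TV(\pi^{p^{\theta'},u},q^{\theta'})\ge c_2\,a\delta .
\]
\end{proposition}

\begin{proof}
Let $\UU=\PP^{p^0,u}$ and $\QQ=\PP^{q^0}=\PP^{p^0,u^0}$.

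\proofstep{Step 1: The field is close to $u^0$ along its own paths.}
Put $\Gamma^2=\int_0^\infty|u_t-u_t^0|^2(X_t)\,dt$ and $\gamma^2=\E_\QQ\Gamma^2=2\KL(\QQ\|\UU)$. Since $q^0\le2q^\theta$, Lemma~\ref{lem:uniform} gives
\begin{equation}\label{eq:gamma}
 \gamma^2\le4\Lsd^\theta(u)+Ca^2\delta^2\le(4c_1+Ca^2)\delta^2 .
\end{equation}
We have $d\UU\le2\,d\QQ+2(\sqrt{d\UU}-\sqrt{d\QQ})^2$ and $\int(\sqrt{d\UU}-\sqrt{d\QQ})^2\le\KL(\QQ\|\UU)$. With Pinsker's inequality,
\begin{equation}\label{eq:transfer}
 \E_\UU\min(1,\Gamma^2)\le3\gamma^2,\qquad\TV(\UU,\QQ)\le\gamma .
\end{equation}

\proofstep{Step 2: Changing the source.}
Fix $\vartheta\in\{\theta,\theta'\}$, and let $D$ and $\ell$ correspond to $\vartheta$. Define
\[
 A=\int_0^\infty(u_t\cdot D_t)(X_t)\,dt,\qquad A^0=\int_0^\infty(u_t^0\cdot D_t)(X_t)\,dt .
\]
Since $|D_t|\lesssim a\kappa_t$, \eqref{eq:kappa} gives $|A^0|\lesssim a\delta$ and $|A-A^0|\lesssim a\Gamma$ on every path.

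Take stochastic exponentials under $\PP^{p^0}$. Lemma~\ref{lem:exact} with $\tau=0$ gives $\cE(D)=\ell(X_0)$. Also $\PP^{p^\vartheta,u}=\PP^{p^0,u+D}$, since the source scores differ by $D$. Hence
\[
 L:=\frac{d\PP^{p^\vartheta,u}}{d\UU}=\frac{\cE(u+D)}{\cE(u)}=\cE(D)e^{-A}=\ell(X_0)e^{-A},
\]
which is \eqref{eq:identity}. Under $\UU$, $L$ is the stochastic exponential of $D$ against a Brownian motion. Thus $\E_\UU L^2\le\exp\int\|D_t\|_\infty^2dt\le e^{Ca^2}$. Since $|e^{-A}-1|\le2(|L-1|+a)$,
\begin{equation}\label{eq:L2}
 \|e^{-A}-1\|_{L^2(\UU)}\lesssim a ,
\end{equation}
regardless of the size of $u$.

\proofstep{Step 3: Linearization.}
On $\{\Gamma\le1\}$, $A$ is bounded and $|e^{-A}-1+A^0|\lesssim a\Gamma+a^2\delta^2$. On $\{\Gamma>1\}$, use Cauchy--Schwarz with \eqref{eq:L2} and $\UU(\Gamma>1)\le3\gamma^2$. By \eqref{eq:transfer},
\[
 \E_\UU|e^{-A}-1+A^0|\lesssim a\gamma+a^2\delta^2 .
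\]
Let $\varphi=\operatorname{sign}(\partial_1G_\theta-\partial_1G_{\theta'})$, which vanishes outside $I$. Replacing $\UU$ by $\QQ$ in the expectation of $\varphi(X_0)A^0$ costs $O(a\delta\gamma)$. With Lemma~\ref{lem:main},
\begin{align*}
 \int\frac\varphi{\ell^\vartheta}\,d\pi^{p^\vartheta,u}
 &=\E_\UU\big[\varphi(X_0)e^{-A}\big]\\
 &=\E_\UU\varphi(X_0)-ab\,\delta^2\!\int\varphi\,\partial_1G_\vartheta\,dx+O(a\gamma+a\delta^{5/4}+a^2\delta).
\end{align*}

\proofstep{Step 4: Comparing the two sources.}
Subtract the expansions for $\theta$ and $\theta'$. The unknown term $\E_\UU\varphi(X_0)$ cancels. The Hamming separation gives
\[
 \delta^2\int|\partial_1G_\theta-\partial_1G_{\theta'}|\,dx\ge\frac N8\,\delta^{k+1}\|\partial_1\Psi\|_{L^1}\gtrsim\delta .
\]
By \eqref{eq:gamma}, the remainder is $O(a\delta(\sqrt{c_1}+a+\delta^{1/4}))$. For small $c_0$ and $c_1$, the two integrals therefore differ by at least $ca\delta$. In contrast, $\int(\varphi/\ell^\vartheta)\,dq^\vartheta=q^0(\varphi)$ is the same for both values of $\vartheta$. Since $|\varphi/\ell^\vartheta|\le2$, the proposition follows.
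\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Fano's inequality \cite{tsybakov} in the following form. Suppose the mutual information between a uniform $\theta\in\Theta$ and the data is at most $\frac12\log|\Theta|-\log2$, and the sets $\mathcal U_\theta$ are disjoint. Then $\Pr_\theta(\widehat u\in\mathcal U_\theta)\le\frac12$ for some $\theta$. Write $\mathfrak g=\sup_\cC\E\Lgen(\widehat u)$.

\proofstep{Step 1: The cost of the ratio.}
Keep the source $p^0$ and use the ratios $1+c\delta^sg^\theta$, $\theta\in\Theta$, which lie in $\cH_M$ for small $c$. The targets are separated by $c'\delta^s$ in total variation. Let $\mathcal U_\theta$ consist of the fields whose output is at distance less than $c'\delta^s/2$ from the $\theta$-th target.

In the transfer design the information is at most $c^2n\delta^{2s}$, and we take $\delta=n^{-1/(2s+k)}$ with $c$ small. In the reward design each reward takes at most two values given its location. The information is then at most $m\log2$, and we take $\delta=c\,m^{-1/k}$. In both cases the inequalities of Fano and Pinsker give $\mathfrak g\gtrsim\delta^{2s}\asymp\eps^2$.

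\proofstep{Step 2: The cost of accuracy.}
Let $h=m^{-1/k}$ and $\delta=\max(h,2\sqrt{\eta/c_1})$. If $\delta>c_0$, then $\delta^{2-k}/m\lesssim\eps^2\lesssim\mathfrak g$ by Step 1. Otherwise use the pairs $(p^\theta,r)$ with $a^2=c_3/(m\delta^k)\le c_3$, for a small constant $c_3\le c_0^2$.

Both $\KL(p^\theta\|p^0)$ and $\KL(q^\theta\|q^0)$ are at most $a^2$, and rewards carry no further information because $r$ is fixed. The information is at most $2ma^2=2c_3\delta^{-k}$, so Fano's inequality applies. By Proposition~\ref{prop:sep}, the sets
\[
 \mathcal U_\theta=\big\{u:\ \Lsd^\theta(u)\le c_1\delta^2,\ \ \TV(\pi^{p^\theta,u},q^\theta)<c_2a\delta/2\big\}
\]
are disjoint. So for some $\theta$, $\widehat u\notin\mathcal U_\theta$ with probability at least $\frac12$. By Markov's inequality, the first condition fails with probability at most $\eta/(c_1\delta^2)\le\frac14$. Thus the second fails with probability at least $\frac14$, and Pinsker's inequality gives $\mathfrak g\gtrsim a^2\delta^2\asymp\delta^{2-k}/m$.

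\proofstep{Step 3: Conclusion.}
With \eqref{eq:dp}, we have shown
\begin{equation}\label{eq:final}
 \frac\eta2\ \ge\ \mathfrak g\ \gtrsim\ \eps^2+\frac1{m(\eta\vee h^2)^{k/2-1}} .
\end{equation}
If $\eta\le h^2$, this gives $\eta\gtrsim h^{2-k}/m=h^2$. So in all cases $\eta\gtrsim\eps^2+h^2$ and $\eta\vee h^2\asymp\eta$. Both claims follow.
\end{proof}

\section{Proofs for the generalizations (Section~\ref{sec:general})}\label{app:general}

\subsection{Proof of Theorem~\ref{thm:smooth}}
\proofstep{Step 1: Lower bound.}
Repeat the proof of Theorem~\ref{thm:lower} with $k=d$ and $h=m^{-1/(2\alpha+d)}$. For $\delta\ge h$ we have $a\delta^{-\alpha}\le\sqrt{c_3}$, so all the pairs used belong to $\cC_\alpha$ when $c_3$ is small. Thus \eqref{eq:final} holds with this $h$. It gives the lower bound on $\mathfrak F_\alpha$. Since $h^{2-d}/m=h^{2\alpha+2}\le h^2$, it also gives $\eta\gtrsim\eta_\alpha$.

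\proofstep{Step 2: Removing the logarithms.}
Let $y^*$ be the point of the cube nearest to $y$. In Appendix~\ref{app:sens}, take instead
\[
 R=1,\qquad z=\frac{x-y^*}{\sqrt t},\qquad F=\frac{K_t(x,y)-K_t(y^*,y)}{\omega\sqrt t},
\]
and use the radius $\beta_t=C_0\omega_t$ for $t\le1$. The posterior $\mu_{t,y}$ is at most $M^2$ times the law $N(y,tI)$ conditioned on the cube. Under that law, on either side of $y_i^*$, the density of $|z_i|$ is a nonincreasing multiple of the half-normal density. Hence $\mu_{t,y}(|z|^4)\lesssim1$ for every $y$, and \eqref{eq:good} and \eqref{eq:snis} hold for every $y$.

The normalization of $w^2p$ is $\mu_{t/2,y}$, so also $p(w^2|z|^4)\lesssim p(w^2)$. By \eqref{eq:cover}, $\int p(w^2)p_t\lesssim t^{-d/2}$. The error at time $t\le1$ is therefore $O(\omega_t^2/(mt^{d/2}))$.

\proofstep{Step 3: Small times.}
For $t\le h^2$, replace $\widehat p$ by a density estimate $\widetilde p$ from the second half of the sample, with values in $[1/M,M]$ and $\E\|\widetilde p-p\|_{L^2}^2\lesssim h^{2\alpha}$. The projection estimator onto piecewise polynomials of degree $\lfloor\alpha\rfloor$ on cubes of side of order $h$, clipped to this range, has this property. It need not be normalized in \eqref{eq:field}. With $f=\widetilde p/p$, its posterior $\widetilde\mu$ satisfies
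\[
 |\widetilde\mu(\Phi)-\mu(\Phi)|^2=\frac{|\mu((f-1)(\Phi-\mu(\Phi)))|^2}{\mu(f)^2}\lesssim\mu\big((f-1)^2\big).
\]
Integrating against $p_t$ gives $p((f-1)^2)$, whose mean is $O(h^{2\alpha})=O(1/(mh^d))$.

So the error at every $t\le1$ is $O\big(\omega_t^2/(m(t\vee h^2)^{d/2})\big)$. The times $t>1$ are treated as before. Integrating as in Appendix~\ref{app:combine}, for every $\tau\in[0,\tau_0]$,
\[
 \E\Lgen\lesssim\eps^2+\frac1{m(\tau\vee h^2)^{d/2-1}},\qquad\E\Lsd\lesssim\eta_\alpha+\tau .
\]
Take $\tau=\min(c\eta,\tau_0)$. \qed

\subsection{Proof of Theorem~\ref{thm:size}}
\proofstep{Step 1: Lower bounds.}
In Proposition~\ref{prop:sep} take $a=c_0$ and $\delta=C\sqrt\eta$. By \eqref{eq:dp} and Pinsker's inequality, a field with $\Lsd^\theta\le\eta$ has total variation error at most $\sqrt\eta/2$. For large $C$, no field can have this property for two elements of $\Theta$. Hence $B_{\rm sd}(\eta)\ge N/8\gtrsim\eta^{-k/2}$. For $B_{\rm gen}$, use the separated targets from Step 1 of the proof of Theorem~\ref{thm:lower}, with $\delta^s=C\sqrt\eta$.

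\proofstep{Step 2: Upper bounds.}
Fix $(p,r)\in\cC$ and a large integer $m$, and take $2^{Jk}\asymp m$. Record the level-$J$ cubes that meet the support, and the rounded derivatives of $r$ on them (Appendix~\ref{app:ratio}). This takes $O(m\log m)$ bits. Let $\widehat r$ be a fixed member of $\cH$ with this record. Then $\KL(q\|\widehat q)\lesssim m^{-2s/k}$.

By Step 2 of Appendix~\ref{app:combine}, some choice of the $\lceil m/2\rceil$ atoms of $\widehat p$ makes $\|\widehat u^\tau-u^\tau[p,\widehat r]\|_p^2$ at most $Cm^{-2/k}$ for $\tau=m^{-2/k}$. Some choice makes it at most $Cm^{-2s/k}$ for $\tau=\tau_0$. Round the atoms to a grid of mesh $m^{-2}$, using another $O(m\log m)$ bits.

It remains to bound the effect of rounding. Since $s>1$, Lemma~\ref{lem:kernel} and the bridge representation show that $K_t$ and $t\nabla_yK_t$ are bounded and Lipschitz in $x$, uniformly in $t$ and $y$. The logarithms of the weights $\phi_t(y-x)$ change by $O(m^{-2}(1+|y|)/t)$, and so do the normalized weights in $\ell^1$. By \eqref{eq:cov}, the field changes by
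\[
 O\Big(\frac1{m^2t}\Big(1+\frac{1+|y|}t\Big)\Big).
\]
Use this bound for $t\ge1/m$, and the bound $2\beta_t\lesssim1$ for $t<1/m$. The change has squared $\|\cdot\|_p$-norm $O(1/m)$.

By \eqref{eq:det1} and \eqref{eq:det2}, $O(m\log m)$ bits thus describe a field with $\Lsd\lesssim m^{-2/k}$, and a field with $\Lgen\lesssim m^{-2s/k}$. Taking $m\asymp\eta^{-k/2}$ and $m\asymp\eta^{-k/(2s)}$ respectively completes the proof. \qed

\end{document}
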